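\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\CO}{{\rm CO}}
\newcommand{\AT}{{\rm AT}}
\newcommand{\NT}{{\rm NT}}
\newcommand{\F}{\mathcal{F}}

\title{A Coin-Toss Proof That Spillover Effects Have No Unbiased Estimator in Cluster Randomized Trials with Noncompliance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cluster randomized trial (CRT), whole schools or villages are assigned to treatment, but individuals decide whether to take it, and their decisions can affect their neighbors. Kang and Keele (2018) proved that such a trial admits no unbiased estimator of the total effect among compliers, or of the spillover effects among always-takers and never-takers. We give a short proof of this theorem. Once a fair coin decides which of two individuals carries which label, the data carry no information about which of the two responded to the intervention. One construction covers all three effects and both one-sided and two-sided noncompliance, with no computation of an estimator's expectation. The same construction, repeated with independent coins, yields the exact minimax bias for the spillover effects when outcomes are bounded.
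\end{abstract}

\section{Introduction}

Many public health programs are tested by randomizing groups of people. Two features of these trials complicate their analysis. First, some people who are offered the treatment decline it, and others may obtain it without an offer. Second, a person who declines can still gain from the treatment of others. An investigator may therefore want to know how much of a program's effect went to the people who followed their assignment and how much spilled over to the rest. \citet{kk} showed that the usual instrumental variables (IV) ratio combines these effects. Their main result, their Theorem 2, is that no function of the data estimates any one of them without bias. Our aim is a simpler proof of that result.

The setting joins the compliance types of \citet{air} with the network effects of \citet{hh}. Later work has responded to the impossibility by deriving bounds \citep{park} or by adding identifying assumptions \citep{bhandari}. The only proof we know is the original one, which expands an estimator's expectation over all assignments and tracks which potential outcomes appear in it. Kang and Keele mention that an argument of \citet{basse}, which is of the same kind, could also be adapted. For infinite populations, it is well known that effects within compliance types are only partially identified when assignment can affect noncompliers \citep{flores,mealli}. That fact does not transfer as it stands, because in a fixed population the randomization distribution determines each individual's response to each assignment \citep{chen,kline}. To get around this we use the classical idea of comparing two mixtures of distributions \citep{lecam,tsybakov}. It has recently been applied to tests of interference models by \citet{gao}, and random arrangements of individuals appear in the minimax analysis of \citet{sudijono}.

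This note makes two contributions. First, we prove the theorem of Kang and Keele with two individuals and one coin. The proof invokes no earlier result, and it shows that the conclusion persists with binary outcomes, a harmless treatment and known numbers of each compliance type. Second, we use the same construction to find exactly how much bias is unavoidable.

\section{Preliminaries: Setting and Assumptions}

We work in the model of \citet{kk}. A useful example is the one they analyze, the Kenyan deworming study of \citet{miguel}. Schools are the clusters, some pupils in treated schools do not take the drug, and those pupils may avoid infection because their classmates do take it.

\subsection{Notation and Potential Outcomes}

Cluster $j\in\{1,\ldots,J\}$ has members labeled $ji$ for $i=1,\ldots,n_j$, and $N=\sum_j n_j$. The cluster's assignment is $Z_j\in\{0,1\}$. Under assignment $z$, individual $ji$ has treatment receipt $D_{ji}^{(z)}\in\{0,1\}$. The individual's real-valued potential outcome may depend on the cluster's assignment, on the individual's own receipt and on the receipts of peers in the same cluster. A \emph{population} $\F$ is a list of all potential receipts and outcomes. We write $I(\cdot)$ for an indicator.

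The data are the labeled vectors $(\mathbf Y,\mathbf D,\mathbf Z)$ of realized outcomes, receipts and assignments. An \emph{estimator} $T$ is any real function of the data. It is \emph{unbiased} for $\theta$ over a class of populations if $E_\F T=\theta(\F)$ for every $\F$ in the class. Only $\mathbf Z$ is random, so the expectation is a finite sum.

\subsection{Assumptions}

We keep the numbering of \citet{kk}.
\begin{itemize}
\item[(A1)] \emph{Randomization.} A uniformly random set of $m$ clusters is assigned treatment, where $0<m<J$.
\item[(A2)] \emph{Relevance.} $\tau_D=N^{-1}\sum_{ji}(D_{ji}^{(1)}-D_{ji}^{(0)})\neq0$.
\item[(A3)] \emph{Network exclusion.} Assignment affects outcomes only through the receipts in the cluster.
\item[(A4)] \emph{Monotonicity.} $D_{ji}^{(0)}\le D_{ji}^{(1)}$ for all $ji$.
\item[(A5)] \emph{Stratified interference.} The peers' receipts affect an outcome only through their sum.
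\end{itemize}
Together, (A3) and (A5) say exactly that each individual has an \emph{outcome function} $y_{ji}(d,k)$ of own receipt $d$ and the number $k$ of treated peers. Under (A4), each individual has a \emph{type}: complier ($\CO$), always-taker ($\AT$) or never-taker ($\NT$), according as $(D_{ji}^{(0)},D_{ji}^{(1)})$ is $(0,1)$, $(1,1)$ or $(0,0)$. Assumption (A2) then says that a complier exists. Two further restrictions are sometimes imposed.
\begin{itemize}
\item[(A4.1)] \emph{One-sided noncompliance.} $D_{ji}^{(0)}=0$ for all $ji$.
\item[(A6)] \emph{No harm.} $y_{ji}(d,k')\ge y_{ji}(0,k)$ for all $ji$, all $d\in\{0,1\}$ and all $k<k'$.
\end{itemize}

\section{Identification}

\subsection{Target Estimands}

Let $n_j^g$ count the members of cluster $j$ of type $g$, and let $N^g=\sum_j n_j^g$. Under assignment $z$, the number of treated members of cluster $j$ is $k_{zj}$, where
\[
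k_{0j}=n_j^{\AT},\qquad k_{1j}=n_j^{\AT}+n_j^{\CO}.
\]
The outcome observed for individual $ji$ under assignment $z$ is therefore
$Y_{ji}^{(z)}=y_{ji}\big(D_{ji}^{(z)},\,k_{zj}-D_{ji}^{(z)}\big)$. The estimands are the three sums
\begin{equation}\label{eq:theta}
\theta^g=\sum_{ji\text{ of type }g}\big(Y_{ji}^{(1)}-Y_{ji}^{(0)}\big),\qquad g\in\{\CO,\AT,\NT\}.
\end{equation}
Written out, the summands are
\[
\begin{array}{ll}
y_{ji}(1,k_{1j}-1)-y_{ji}(0,k_{0j}), &\text{a complier's total effect},\\[2pt]
y_{ji}(1,k_{1j}-1)-y_{ji}(1,k_{0j}-1), &\text{an always-taker's spillover effect},\\[2pt]
y_{ji}(0,k_{1j})-y_{ji}(0,k_{0j}), &\text{a never-taker's spillover effect}.
\end{array}
\]
Thus $\theta^{\CO}$, $\theta^{\AT}$ and $\theta^{\NT}$ are the sums $\overline{\rm TE}^{\CO}_{\rm sum}$, $\overline{\rm PE}^{\AT}_{\rm sum}$ and $\overline{\rm PE}^{\NT}_{\rm sum}$ in equations (7)--(9) of \citet{kk}. The corresponding average effects are $\theta^g/N^g$.

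Let $\tau_Y=N^{-1}\sum_{ji}(Y_{ji}^{(1)}-Y_{ji}^{(0)})$ be the intent-to-treat effect. Sorting individuals by type gives $N\tau_Y=\theta^{\CO}+\theta^{\AT}+\theta^{\NT}$ and $N\tau_D=N^{\CO}$. Hence the IV ratio is
\[
\frac{\tau_Y}{\tau_D}=\frac{\theta^{\CO}+\theta^{\AT}+\theta^{\NT}}{N^{\CO}},
\]
which is Theorem 1 of \citet{kk}. The numerator can be estimated without bias. The question is whether its three terms can.

\subsection{One Coin Toss Rules Out Unbiased Estimation}

\begin{theorem}[Kang and Keele]\label{thm:main}
Suppose that some cluster has at least two members.
\begin{itemize}
\item[(a)] Under (A1)--(A5), over the populations with a complier in every cluster, none of $\theta^{\CO}$, $\theta^{\AT}$ and $\theta^{\NT}$ has an unbiased estimator.
\item[(b)] If (A4) is replaced by (A4.1), neither $\theta^{\CO}$ nor $\theta^{\NT}$ has an unbiased estimator.
\end{itemize}
\end{theorem}

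We have spelled out two necessary provisos that the original statement leaves implicit. If every cluster has one member, the three sums are $N\tau_Y$, $0$ and $0$, and all are estimable. Under (A4.1), $\theta^{\AT}$ is an empty sum.

The idea is easiest to see in a school with two pupils, a complier and a never-taker. One of them, the \emph{responder}, is healthy ($Y=1$) exactly when the school is treated. The other is always healthy. A coin decides which pupil comes first on the school's list. If the school is treated, we see two healthy pupils, a random one of whom took the drug. If it is not, we see two untreated pupils, a random one of whom is ill. Neither description depends on whether the responder is the complier or the never-taker, but the estimands do. Table~\ref{tab} lists the possibilities, and the Appendix gives the proof for all cases.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
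\hline
Responder & Complier's label & Data if treated & Data if control & $(\theta^{\CO},\theta^{\NT})$\\
\hline
complier & 1 & $(1,1),\ (0,1)$ & $(0,0),\ (0,1)$ & $(1,0)$\\
complier & 2 & $(0,1),\ (1,1)$ & $(0,1),\ (0,0)$ & $(1,0)$\\
\hline
never-taker & 1 & $(1,1),\ (0,1)$ & $(0,1),\ (0,0)$ & $(0,1)$\\
never-taker & 2 & $(0,1),\ (1,1)$ & $(0,0),\ (0,1)$ & $(0,1)$\\
\hline
\end{tabular}
\caption{The records $(D,Y)$ of pupils 1 and 2. In each data column, the upper and lower blocks contain the same two entries.}
\label{tab}
\end{table}

The coin is only a device of the proof: an estimator that is unbiased at each of two populations is also unbiased on average over them. No comparison of just two fixed populations could replace it. Every cluster receives each assignment with positive probability, so two populations with the same distribution of labeled data have the same $D_{ji}^{(z)}$ and $Y_{ji}^{(z)}$, and hence the same sums \eqref{eq:theta}.

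We now compare the argument with the original. The idea of exchanging a complier with a noncomplier in one cluster is due to \citet{kk}. They exchange the two types and leave the outcome functions in place, which changes both the estimand and the estimator's expectation. They expand both changes and compare the potential outcomes that occur in them, treating the three estimands in turn. Their calculation is written for an always-taker, and it must be redone with the two arms reversed to cover never-takers and part (b). We exchange the individuals whole, so the exchange leaves every estimand unchanged and there is no difference to calculate. All that remains to check is that two distributions agree, and this check is the same in every case.

The proof also gives more than Theorem~\ref{thm:main} states. Its outcome functions are binary and nondecreasing in both arguments, so the theorem holds for binary outcomes under (A6). Its populations all have the same counts $n_j^g$, and these can be any admissible counts that place a complier and a noncomplier of the relevant type in one cluster. So it does not help to know the counts or to require that all three types occur, and the averages $\theta^g/N^g$ have no unbiased estimators either. Finally, (A1) can be replaced by any fixed distribution of $\mathbf Z$.

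\subsection{The Smallest Possible Bias under Bounded Outcomes}

A small bias might be acceptable in a large trial. Tossing one coin for each of many pairs shows that the bias need not be small. The next result is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:bias}
Assume (A1)--(A5). Fix all the counts of types in all clusters, with a complier in every cluster, and let $\F$ range over the populations with these counts and with outcomes in $[0,1]$. Let $g\in\{\AT,\NT\}$ and $M=\sum_j\min(n_j^{\CO},n_j^g)$. Then
\[
\min_T\,\sup_\F\,\big|E_\F T-\theta^g(\F)\big|=\frac M2,
\]
and every estimator $T$ satisfies
\[
\sup_\F\,P_\F\Big(\big|T-\theta^g(\F)\big|\ge\frac M2\Big)\ge\frac12 .
\]
Under (A4.1), both statements also hold for $\theta^{\CO}$, with $M$ computed for $g=\NT$. All of this remains true if outcomes are binary, if (A6) is imposed, or both.
\end{theorem}

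In particular, no estimator of the average $\theta^g/N^g$ is uniformly consistent along trials in which $M/N^g$ stays away from zero. For a numerical example, suppose that noncompliance is one-sided and that 60\% of each cluster complies, which is the average rate that \citet{kk} report for the deworming study. Then $M=0.4N$. Whatever the number of clusters, the smallest worst-case bias is $1/3$ for the compliers' average effect and $1/2$ for the never-takers' average effect. Up to rounding, these are the half-widths of the bounds that Kang and Keele estimate from that study.

\section{Conclusion}

A CRT can separate a complier from a given noncomplier under only one of the two assignments. If their outcomes differ only under the other assignment, and their labels are uninformative, the data cannot say which of them was affected. This observation proves the theorem of Kang and Keele. Applied to as many disjoint pairs as the clusters allow, it also gives the exact minimax bias for each spillover effect.

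\appendix
\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(g,z)$ be $(\NT,0)$ or $(\AT,1)$, taking only the first in part (b). Under assignment $z$, compliers and individuals of type $g$ both have receipt $z$. We show that neither $\theta^{\CO}$ nor $\theta^g$ has an unbiased estimator.

Fix admissible types such that some cluster $j$ contains a complier and an individual of type $g$; for instance, make everyone else a complier. Choose one of these two as the responder. Give the responder the outcome function $I(d+k\ge k_{1j})$, and give everyone else in the trial the constant outcome $1-z$. Since $k_{0j}<k_{1j}$, the responder's observed outcome is $Z_j$. So $(\theta^{\CO},\theta^g)$ is $(1,0)$ if the responder is the complier, and $(0,1)$ otherwise.

Let a fair coin, independent of $\mathbf Z$, decide whether the two individuals exchange labels, each keeping their own type and outcome function. This affects neither the assumptions nor the sums. Condition on $\mathbf Z$.
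\begin{itemize}
\item If $Z_j=1-z$, all outcomes equal $1-z$, so the choice of responder does not affect the data.
\item If $Z_j=z$, the two labels both show receipt $z$, their outcomes are $(0,1)$ or $(1,0)$ with probability $1/2$ each, and the rest of the data is fixed.
\end{itemize}
Thus the data have the same distribution for both choices of responder. An unbiased estimator of $\theta^{\CO}$ or of $\theta^g$ is unbiased however the coin falls, so its mean under this one distribution would be both $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $z=0$ if $g=\NT$, and $z=1$ if $g=\AT$.

\emph{Lower bounds.} In each cluster $j$, form $\min(n_j^{\CO},n_j^g)$ disjoint pairs, each consisting of a complier and an individual of type $g$. As responders, choose either all $M$ paired compliers or all $M$ of their partners. Give each responder in cluster $j$ the outcome function $I(d+k\ge k_{1j})$, and give everyone else the constant outcome $1-z$. These outcomes are binary and satisfy (A6). The two choices give $(\theta^{\CO},\theta^g)=(M,0)$ and $(0,M)$.

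Toss an independent coin for the labels of each pair. Given $\mathbf Z$, the records of unpaired individuals are fixed and the records of different pairs are independent. As in the previous proof, the distribution of each pair's records does not depend on the choice of responders. So both choices produce the same distribution $Q$ of the data.

Let $\theta$ be $\theta^g$ or $\theta^{\CO}$. For each $t\in\{0,M\}$, we have written $Q$ as an average of distributions $P_\F$ with $\theta(\F)=t$. For any estimator $T$, some $t\in\{0,M\}$ has $|E_QT-t|\ge M/2$, so some $\F$ in the corresponding average has absolute bias at least $M/2$. Likewise, the two events $\{|T-t|\ge M/2\}$ cover the sample space. One of them has probability at least $1/2$ under $Q$, and hence under some $P_\F$ with $\theta(\F)=t$.

\emph{Upper bound.} We combine worst-case bounds in the style of \citet{manski} with the weighting of \citet{ht}. Let $A_j$ and $B_j$ be the outcome totals of the type-$g$ members of cluster $j$ under assignments $1-z$ and $z$, respectively. Then
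\[
\theta^g=(1-2z)\sum_j(A_j-B_j).
\]
When $Z_j=1-z$, the members with receipt $z$ are exactly those of type $g$, so $A_j$ is observed. When $Z_j=z$, they are those of type $g$ together with the compliers, so the outcome total $S_j$ of these two types under assignment $z$ is observed. Since outcomes lie in $[0,1]$, the total $B_j$ lies in both $[0,n_j^g]$ and $[S_j-n_j^{\CO},S_j]$. Let $\widetilde B_j$ be the midpoint of the shorter interval, taking the first in a tie. Then $|\widetilde B_j-B_j|\le\min(n_j^{\CO},n_j^g)/2$. With $\pi_1=m/J$ and $\pi_0=1-m/J$, the estimator
\[
T^*=(1-2z)\sum_j\left\{\frac{I(Z_j=1-z)}{\pi_{1-z}}\,A_j-\frac{I(Z_j=z)}{\pi_z}\,\widetilde B_j\right\}
\]
has mean $(1-2z)\sum_j(A_j-\widetilde B_j)$, which is within $M/2$ of $\theta^g$.

Under (A4.1), take $g=\NT$. The statistic $H=\sum_{ji}\{Z_j/\pi_1-(1-Z_j)/\pi_0\}Y_{ji}$ has mean $N\tau_Y=\theta^{\CO}+\theta^{\NT}$. Hence $H-T^*$ estimates $\theta^{\CO}$ with absolute bias at most $M/2$.
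\end{proof}

\end{document}
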